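\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tE}{\theta^{\mathrm E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Reward Transfer\\ in Active Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

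\begin{document}
\maketitle

\begin{abstract}
In active Inverse Reinforcement Learning (IRL), a learner picks the dynamics in which an expert is observed and seeks a reward that performs well under all available dynamics. Villin et al.\ recently proved that, after a warm-up, a greedy choice achieves this at rate $\tilde O(1/n)$ in $n$ rounds, however many dynamics there are. Their analysis rests on third derivatives of the soft value function and on a self-normalized vector Bernstein inequality. We give a short, self-contained proof that needs neither. It starts from the observation that the Hessian of the value measures a squared distance to a subspace that does not depend on the reward. The only tail bound we use is Markov's inequality, applied on a finite net. The algorithm, the assumptions and the warm-up threshold are unchanged, and the rate improves by a logarithmic factor.
\end{abstract}

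\section{Introduction}

A reward inferred from demonstrations is most useful when it still induces good behavior after the environment changes. Demonstrations from a single environment generally cannot ensure this, because they leave part of the reward undetermined. Observing the expert under several dynamics can remove the ambiguity~\cite{cao,rolland,sk24}, and a learner that chooses these dynamics can hope to do so with less data~\cite{buening}.

Villin et al.~\cite{villin} gave this idea a finite-sample guarantee. Their algorithm repeatedly queries the dynamics with the largest estimated information gain. Their main theorem~\cite[Theorem~3.6]{villin} bounds its worst-case suboptimality in terms of the dimension of the identifiable rewards, rather than the number of dynamics.

The algorithm is simple, but its analysis, the only one we know of, has two substantial layers. The first shows that the Hessian of the soft value function varies slowly. It imports from~\cite{sk26} a third-derivative formula, an orthogonal decomposition of the return and a description of the Hessian's kernel, and then integrates a differential inequality. The second is a self-normalized Bernstein inequality for vector martingales. It combines a mixture of supermartingales, Ville's inequality, the Donsker--Varadhan formula on a data-dependent ellipsoid, and a regularizer that is later removed. This leads us to ask:
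\begin{center}
\emph{Can the transfer guarantee be proved directly from the soft Bellman equations?}
\end{center}
We show that it can, with three short lemmas. We use no result of~\cite{villin} or~\cite{sk26}. Apart from calculus and linear algebra, we take for granted only the soft Bellman equations and the volume bound for nets of a Euclidean ball.

\paragraph{Contributions.}
\begin{enumerate}
\item We write the Hessian as the value of a least-squares problem over a fixed subspace (Lemma~\ref{lem:ls}). Its stability, its kernel, its size and its comparison with the feature covariance all come from this formula, which replaces the first layer.
\item We bound the estimation error by applying Markov's inequality to one scalar function on a net (Lemma~\ref{lem:conf}). This replaces the second layer and the accompanying localization lemmas.
\item We analyze greedy selection with a telescoping trace (Lemma~\ref{lem:greedy}). This is about as short as the determinant argument of~\cite{villin} and loses no logarithm.
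\item We deduce the main theorem of~\cite{villin} with a factor $\log(nm)$ removed, where $m$ is the batch size (Theorem~\ref{thm:main}). Its extension to arbitrary dynamics follows (Theorem~\ref{thm:beyond}).
\end{enumerate}

\section{Problem formulation}

We work in the model of~\cite{villin} and mostly keep its notation.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{v}_X^2=v^\top Xv$, and $X^\dagger$ for the pseudoinverse. The orthogonal projector onto a subspace $W$ is $\Pi_W$. The symbol $\lesssim$ hides a universal constant.

\paragraph{Regularized MDPs.}
Fix finite state and action spaces, a horizon $H\ge1$, an inverse temperature $\eta>0$ and features $\phi(s,a)\in\R^d$. Dynamics $P=(\nu_1,T)$ consist of an initial distribution and a transition kernel, and $Tf(s,a)=\sum_{s'}T(s'\mid s,a)f(s')$. For a trajectory $\tau=((s_h,a_h))_{h=1}^H$, let $\phi(\tau)=\sum_h\phi(s_h,a_h)$. The value of a policy $\pi$ for the reward $\ip{\theta}{\phi}$ is
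\[
V_P^\pi(\theta)=\E_P^\pi\Big[\ip{\theta}{\phi(\tau)}-\eta^{-1}\sum_{h=1}^H\log\pi_h(a_h\mid s_h)\Big].
\]
The optimal policy $\pi_P(\theta)=(\pi_h^\theta)_h$ is given by the soft Bellman equations~\cite{ziebart,geist}: with $V^\theta_{H+1}=0$,
\begin{equation}\label{eq:bellman}
Q_h^\theta=\ip{\theta}{\phi}+TV_{h+1}^\theta,\quad
V_h^\theta(s)=\frac1\eta\log\sum_ae^{\eta Q_h^\theta(s,a)},\quad
\pi_h^\theta(a\mid s)=e^{\eta(Q_h^\theta(s,a)-V_h^\theta(s))}.
\end{equation}
Its value is $V_P^\star(\theta)=\sum_s\nu_1(s)V_1^\theta(s)$. All these quantities are smooth in $\theta$. When $P$ is fixed, $p_\theta$ and $\E_\theta$ denote the trajectory law of $\pi_P(\theta)$ and its expectation.

\paragraph{Setting.}
A finite set $\cP$ of dynamics is available. In each round $k=1,\dots,n$, the learner chooses $P_k\in\cP$ based on the past. It then receives $m$ trajectories $\tau_{k,1},\dots,\tau_{k,m}$. Given the past and $P_k$, these are independent rollouts of the expert policy $\pi_{P_k}(\tE)$ in $P_k$, where $\tE$ is unknown.

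\paragraph{Objective.}
The learner seeks a parameter $\theta$ for which
\[
\subopt(\theta,P)=V_P^\star(\tE)-V_P^{\pi_P(\theta)}(\tE)
\]
is small for every $P\in\cP$.

\paragraph{Structural assumption.}
The following is in force throughout.
\begin{assumption}
For some $B_\phi,B_\theta>0$, all features satisfy $\norm{\phi(s,a)}\le B_\phi$, and $\tE$ lies in $\Theta=\{\theta:\norm{\theta}\le B_\theta\}$. We set $R=\eta H(H+1)B_\phi$.
\end{assumption}

\section{Analyzing active reward learning}

We first control the estimation error under an arbitrary selection rule (Section~\ref{sec:est}). We then study greedy selection as a deterministic matrix recursion (Section~\ref{sec:sel}) and combine the two (Section~\ref{sec:transfer}). Complete proofs are in Appendices~\ref{app:est}--\ref{app:transfer}.

\subsection{Reward estimation}\label{sec:est}

\paragraph{Curvature and identifiability.}
The \emph{information} of $P$ is $\cH_P(\theta)=\nabla^2V_P^\star(\theta)$, and we abbreviate $\cH_P=\cH_P(\tE)$. Its identifiable subspace is $U_P=\im\cH_P$, with projector $\Pi_P$. We introduce the space of trajectory statistics whose mean the reward cannot influence,
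\[
\cN_P=\{N:\ \E_\theta N(\tau)\text{ does not depend on }\theta\in\R^d\}.
\]
It is a linear space of real functions and contains the constants.

\begin{lemma}[Least-squares formula]\label{lem:ls}
For any dynamics $P$ and all $\theta,\theta',v\in\R^d$, we have $\nabla V_P^\star(\theta)=\E_\theta\phi(\tau)$ and
\begin{equation}\label{eq:ls}
\norm{v}^2_{\cH_P(\theta)}=\eta\min_{N\in\cN_P}\E_\theta\big[(\ip{v}{\phi(\tau)}-N(\tau))^2\big].
\end{equation}
Moreover, $\im\cH_P(\theta)=U_P$, the law $p_\theta$ depends on $\theta$ only through $\Pi_P\theta$, and
\begin{equation}\label{eq:stab}
\cH_P(\theta')\preceq e^{R\norm{\Pi_P(\theta'-\theta)}}\,\cH_P(\theta).
\end{equation}
\end{lemma}
\begin{proof}[Proof sketch]
The score of $p_\theta$ along $v$, divided by $\eta$, is orthogonal to $\cN_P$ and differs from $\ip{v}{\phi(\tau)}$ by an element of $\cN_P$. It is therefore the least-squares residual.
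\end{proof}

In~\eqref{eq:ls}, the parameter $\theta$ appears only in the weights $p_\theta(\tau)$ of a sum of squares. A bound on $p_{\theta'}/p_\theta$ thus passes directly to the Hessians, which is why no third derivative is needed.

\paragraph{IRL loss.}
With $\hat\phi_i=\frac1m\sum_j\phi(\tau_{i,j})$, the estimate $\theta_k$ is any minimizer over $\Theta$ of
\[
L_k(\theta)=\sum_{i=1}^k\Big(V_{P_i}^\star(\Pi_{P_i}\theta)-\ip{\theta}{\Pi_{P_i}\hat\phi_i}\Big).
\]

\paragraph{Confidence sequence.}
Let $U=\sum_{P\in\cP}U_P$ and $d_U=\dim U$. As in~\cite{villin}, we assume $d_U\ge1$, since otherwise every reward is optimal on $\cP$. Let $\Sigma_P$ be the covariance of $\Pi_P\phi(\tau)$ under the expert in $P$, and define
\[
\cH_k=\sum_{i=1}^k\cH_{P_i},\qquad
\lambda_k=\min_{v\in U,\,\norm{v}=1}\norm{v}^2_{\cH_k},\qquad
d_\star=d_U\max_{P\in\cP}\norm{\cH_P^{\dagger/2}\Sigma_P\cH_P^{\dagger/2}}.
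\]
Given $\delta\in(0,1)$, the warm-up ends at the first round $k=n_\delta\le n$ for which
\begin{equation}\label{eq:warm}
\lambda_k\ge\frac{32R^2d_\star}{(1-e^{-1})^2m}\log\frac{3\eta d_\star nm}{\delta}.
\end{equation}
If there is no such round, $n_\delta=\infty$. This is exactly the threshold of~\cite{villin}.

\begin{lemma}[Confidence bound]\label{lem:conf}
Under any selection rule, with probability at least $1-\delta$, every round $n_\delta\le k\le n$ satisfies
\[
\norm{\theta_k-\tE}^2_{\cH_k}\le\beta^2:=\frac{72d_\star}{m}\log\frac{3nm}{\delta}
\qquad\text{and}\qquad
R\norm{\Pi_U(\theta_k-\tE)}\le1.
\]
\end{lemma}
\begin{proof}[Proof sketch]
On a fixed ball of radius $1/R$, a union bound shows that the noise in the loss cannot outweigh its curvature at a displacement $u$ with $\norm{u}_{\cH_k}>\beta$. After the warm-up this covers the boundary of the ball, so convexity keeps the minimizer inside.
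\end{proof}

\subsection{Dynamics selection}\label{sec:sel}

\paragraph{Active selection.}
The information gain of $P\in\cP$ is $g_k(P)=\norm{\cH_k^{\dagger/2}\cH_P\cH_k^{\dagger/2}}$, and we write $G_k=\max_{P\in\cP}g_k(P)$. Once $\lambda_k>0$,
\begin{equation}\label{eq:gain}
g_k(P)=\max_{v\in U\setminus\{0\}}\frac{\norm{v}^2_{\cH_P}}{\norm{v}^2_{\cH_k}}.
\end{equation}
From then on, $G_k$ is nonincreasing and $\cH_P\preceq G_k\cH_k$ for all $P\in\cP$. The estimate $\hat g_k(P)$ is obtained by evaluating every Hessian in $g_k(P)$ at $\theta_k$. The algorithm of~\cite{villin} cycles through $\cP$ during the warm-up and then chooses
\begin{equation}\label{eq:rule}
P_{k+1}\in\argmax_{P\in\cP}\hat g_k(P),\qquad n_\delta\le k<n.
\end{equation}
Our results allow any selection rule during the warm-up.

\paragraph{Decay of the information gain.}
By Lemmas~\ref{lem:ls} and~\ref{lem:conf}, rule~\eqref{eq:rule} will maximize the true gain up to a constant factor. The next lemma shows that this suffices.

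\begin{lemma}[Approximately greedy selection]\label{lem:greedy}
Let $\alpha\in(0,1]$. Suppose that $\lambda_{n_0}>0$ and that $g_i(P_{i+1})\ge\alpha G_i$ for $n_0\le i<n$. Then
\[
G_k\le\frac{4(1+G_{n_0})\,d_U}{\alpha^2(k-n_0)}\qquad\text{for all }n_0<k\le n.
\]
\end{lemma}
\begin{proof}[Proof sketch]
For fixed $j$, the quantity $\tr(\cH_j\cH_i^\dagger)$ equals $d_U$ at $i=j$, stays nonnegative, and drops by at least a multiple of $G_i^2/G_j$ in each later round. We take $j$ halfway through the active rounds.
\end{proof}

\subsection{Transfer guarantees}\label{sec:transfer}

\paragraph{Transfer across $\cP$.}
The three lemmas give the main result.

\begin{theorem}\label{thm:main}
Fix $n,m\ge1$ and $\delta\in(0,1)$, and select dynamics by~\eqref{eq:rule}. With probability at least $1-\delta$, for all $n_\delta<k\le n$ and $P\in\cP$,
\begin{equation}\label{eq:main1}
g_k(P)\le4e^8\Big(1+\frac{m}{\eta d_\star H^2}\Big)\frac{d_U}{k-n_\delta}.
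\end{equation}
On the same event, if $m\le\eta d_\star H^2$ and $n\ge2n_\delta$, then for all $P\in\cP$,
\begin{equation}\label{eq:main2}
\subopt(\theta_n,P)\le G_n\beta^2\lesssim\frac{d_\star d_U\log(3nm/\delta)}{nm}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Lemma~\ref{lem:greedy} applies with $\alpha=e^{-4}$. By Taylor's formula, the suboptimality is at most $\norm{\theta_n-\tE}^2_{\cH_P}$.
\end{proof}

Under the same hypotheses, Theorem~3.6 of~\cite{villin} states that
\[
g_k(P)\lesssim\Big(1+\frac{m}{\eta d_\star H^2}\Big)\frac{d_U\log(km)}{k-n_\delta},\qquad
\subopt(\theta_n,P)\lesssim\frac{d_\star d_U\log(nm)\log(\eta d_\star nm/\delta)}{nm}.
\]
Both bounds follow from Theorem~\ref{thm:main}, because $k,n\ge n_\delta+1\ge2$ and $\eta d_\star\ge1$ (see~\eqref{eq:const}). In each of them, one logarithmic factor is unnecessary.

\begin{remark}
No selection rule can improve the order $d_U/k$ in~\eqref{eq:main1} in general. Take $H=1$, states $1,\dots,d$, actions $a\in\{0,1\}$ and $\phi(s,a)=ae_s$, with one dynamics starting at each state $s$. Its information is a positive multiple of $e_se_s^\top$. After the warm-up, $1/g_k(P)$ is then the number of queries to $P$, so $G_k\ge d_U/k$.
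\end{remark}

\paragraph{Transfer beyond $\cP$.}
Villin et al.\ relate arbitrary dynamics $P$ to $\cP$ through
\[
g_\perp(P)=\norm{\Pi_{U^\perp}\cH_P\Pi_{U^\perp}},\qquad
s_P=\norm{\Pi_P\Pi_{U^\perp}},\qquad
\gamma(P)=\max_{u\in U\setminus\{0\}}\frac{\norm{u}^2_{\cH_P}}{\max_{P'\in\cP}\norm{u}^2_{\cH_{P'}}}.
\]
The last denominator is a squared norm on $U$, so $\gamma(P)$ is finite. Let $\psi(x)=\int_0^1te^{xt}\,dt$. This function is increasing, with $\psi(1)=1$ and $\psi(1+x)\le e\psi(x)$.

\begin{theorem}\label{thm:beyond}
On the event of Theorem~\ref{thm:main}, if $n_\delta\le n$, then every dynamics $P$ satisfies
\[
\subopt(\theta_n,P)\le2e\,\psi(2RB_\theta s_P)\big[\gamma(P)\,G_n\beta^2+4g_\perp(P)B_\theta^2\big].
\]
\end{theorem}
\begin{proof}[Proof sketch]
As in~\cite{villin}, we split the error into its components in $U$ and $U^\perp$.
\end{proof}

Inserting the bound~\eqref{eq:main2} on $G_n\beta^2$ recovers Theorem~3.7 of~\cite{villin}, with the same $P$-dependent factors as in the explicit form given in their appendix.

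\section{Related Work}

\paragraph{Learning transferable rewards.}
The problem, the algorithm and the theorem we reprove are due to Villin et al.~\cite{villin}. So is the overall plan of bounding suboptimality by an information gain times a squared confidence radius. We also keep their comparison of $\hat g_k$ with $g_k$, their Taylor formula for the suboptimality and their passage to dynamics outside $\cP$. Our contribution lies in the arguments for the three lemmas.

\paragraph{Curvature of the soft value.}
Schlaginhaufen and Kamgarpour~\cite{sk26} obtained fast rates for fixed dynamics through pseudo self-concordance~\cite{bach,ostrovskii}. The expression of the Hessian as a second moment of advantages, the bound on these advantages, the parameter-free kernel and the stability of the Hessian are all known from their work. Identity~\eqref{eq:density} below is a form of their return decomposition. Least-squares characterizations of advantages appear in~\cite{pan}. Carrying a variational formula across a bounded density ratio is the perturbation idea of Holley and Stroock~\cite{hs}. Lemma~\ref{lem:ls} applies it with $\cN_P$ in place of the constants.

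\paragraph{Confidence sets under adaptive sampling.}
A vector Bernstein inequality of the kind used in~\cite{villin} was proved by Ziemann~\cite{ziemann}. We instead combine a scalar exponential bound with a cover, as in~\cite{russo,bakhtiari}. The function we bound, a linear term minus a quadratic one, is an offset process in the sense of~\cite{liang}. Localizing a minimizer by convexity is classical~\cite{hjort}.

\paragraph{Greedy design.}
Greedy selection goes back to Wynn~\cite{wynn} and is usually analyzed through determinants. Khachiyan~\cite{khachiyan} sharpened such an analysis by working in phases over which the error halves. Potentials of trace type appear in~\cite{carpentier}, and Cai et al.~\cite{cai} use one to remove a logarithm in online inverse optimization. Lemma~\ref{lem:greedy} combines a trace potential with a single halving step.

\section{Conclusion}

The transfer guarantee for active IRL follows from an orthogonal projection, a union bound and a telescoping sum. The resulting proof starts from the Bellman equations and gives the optimal order of decay for the information gain.

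\paragraph{Limitations and future work.}
The warm-up still depends on $\tE$, and we have not optimized the numerical constants. Our radius $\beta$ is tuned to the budget $n$ rather than to the current round, which is all the theorems require. Lemma~\ref{lem:greedy} concerns the spectral rule~\eqref{eq:rule}, for which the theorem of~\cite{villin} is stated. Lemmas~\ref{lem:ls} and~\ref{lem:conf} also apply to the trace and log-determinant variants mentioned there, but we do not claim the sharper rate for those. We leave open whether the remaining logarithm of $nm$ in~\eqref{eq:main2} is needed.

\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem{bakhtiari} A.~Bakhtiari, A.~Ayoub, S.~Robertson, D.~Janz, and C.~Szepesv\'ari. Eluder dimension: localise it! arXiv:2601.09825, 2026.
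\bibitem{cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem{cao} H.~Cao, S.~Cohen, and L.~Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{carpentier} A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.
\bibitem{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem{hjort} N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
\bibitem{hs} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 46, 1987.
\bibitem{khachiyan} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21, 1996.
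\bibitem{buening} T.~Kleine Buening, V.~Villin, and C.~Dimitrakakis. Environment design for inverse reinforcement learning. \emph{ICML}, 2024.
\bibitem{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{ostrovskii} D.~Ostrovskii and F.~Bach. Finite-sample analysis of $M$-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.
\bibitem{pan} H.-R.~Pan and B.~Sch\"olkopf. Skill or luck? Return decomposition via advantage functions. arXiv:2402.12874, 2024.
\bibitem{rolland} P.~Rolland, L.~Viano, N.~Sch\"urhoff, B.~Nikolov, and V.~Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{russo} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
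\bibitem{sk24} A.~Schlaginhaufen and M.~Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem{sk26} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{villin} V.~Villin, T.~Freihaut, A.~Schlaginhaufen, C.~Dimitrakakis, M.~Kamgarpour, and G.~Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
\bibitem{wynn} H.~P.~Wynn. The sequential generation of $D$-optimum experimental designs. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{ziebart} B.~D.~Ziebart. \emph{Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy}. PhD thesis, Carnegie Mellon University, 2010.
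\bibitem{ziemann} I.~Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:est}}\label{app:est}

\subsection{The least-squares formula}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
We work on the finite set of trajectories for which $q(\tau)=\nu_1(s_1)\prod_{h<H}T(s_{h+1}\mid s_h,a_h)$ is positive. Multiplying the action probabilities~\eqref{eq:bellman} along $\tau$ gives
\begin{equation}\label{eq:density}
p_\theta(\tau)=q(\tau)\,e^{\eta(\ip{\theta}{\phi(\tau)}-N_\theta(\tau))},\qquad
N_\theta(\tau)=\sum_{h=1}^H\big(V_h^\theta(s_h)-TV_{h+1}^\theta(s_h,a_h)\big).
\end{equation}
Let $\partial$ be the derivative in $\theta$ along $v$, and put $A=\ip{v}{\phi(\tau)}-\partial N_\theta(\tau)$. Then $\partial\log p_\theta=\eta A$, so
\begin{equation}\label{eq:score}
\partial\,\E_\theta f=\eta\,\E_\theta[Af]\qquad\text{for every fixed function }f(\tau).
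\end{equation}

\emph{Step 1 (projection).}
Under any policy, $TV_{h+1}^\theta(s_h,a_h)$ has the same mean as $V_{h+1}^\theta(s_{h+1})$. The sum $N_\theta$ therefore telescopes in expectation: $\E_{\theta'}N_\theta=V_P^\star(\theta)$ for every $\theta'$. Differentiating with $\theta'$ fixed gives $\E_{\theta'}\partial N_\theta=\partial V_P^\star(\theta)$, so $\partial N_\theta\in\cN_P$.

For $f\in\cN_P$, the left side of~\eqref{eq:score} vanishes. Thus $A$ is orthogonal to $\cN_P$ in $L^2(p_\theta)$, and by Pythagoras the minimum in~\eqref{eq:ls} equals $\E_\theta A^2$. Orthogonality to the constants gives $\partial V_P^\star(\theta)=\E_\theta\ip{v}{\phi(\tau)}$, which is the gradient formula. Differentiating it by~\eqref{eq:score} and using orthogonality to $\partial N_\theta$, we get
\[
\norm{v}^2_{\cH_P(\theta)}=\eta\,\E_\theta[A\,(A+\partial N_\theta)]=\eta\,\E_\theta A^2.
\]
This proves~\eqref{eq:ls}.

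\emph{Step 2 (change of weights).}
By~\eqref{eq:bellman}, $\partial Q_h^\theta=\ip{v}{\phi}+T\partial V_{h+1}^\theta$, and $\partial V_h^\theta(s)$ is the $\pi_h^\theta(\cdot\mid s)$-average of $\partial Q_h^\theta(s,\cdot)$. By backward induction, both are at most $(H-h+1)B_\phi\norm{v}$ in absolute value. Hence
\[
|\partial\log p_\theta(\tau)|=\eta\Big|\sum_h\big(\partial Q_h^\theta(s_h,a_h)-\partial V_h^\theta(s_h)\big)\Big|\le R\norm{v}.
\]
So $p_{\theta'}\le e^{R\norm{\theta'-\theta}}p_\theta$, and~\eqref{eq:ls} gives $\cH_P(\theta')\preceq e^{R\norm{\theta'-\theta}}\cH_P(\theta)$ for all $\theta,\theta'$.

In particular, all the matrices $\cH_P(\theta)$ have the same kernel $U_P^\perp$. For $v$ in this kernel, $\E_\theta A^2=0$, so $\partial p_\theta=0$ at every $\theta$. Therefore $p_\theta$, and by~\eqref{eq:ls} also $\cH_P(\theta)$, depend only on $\Pi_P\theta$. Applying the matrix inequality to $\Pi_P\theta$ and $\Pi_P\theta'$ gives~\eqref{eq:stab}.
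\end{proof}

We record the constants that follow. Let $\kappa=d_\star/d_U$ and $P\in\cP$. Since $\im\Sigma_P\subseteq U_P$, the definition of $d_\star$ gives $\Sigma_P\preceq\kappa\cH_P$. For $v\in U_P$, taking the constant $N=\E_{\tE}\ip{v}{\phi(\tau)}$ in~\eqref{eq:ls} gives $\norm{v}^2_{\cH_P}\le\eta\norm{v}^2_{\Sigma_P}\le\eta\kappa\norm{v}^2_{\cH_P}$. Taking $N=0$ gives $\norm{\cH_P}\le\eta H^2B_\phi^2$. As some $U_P$ is nonzero,
\begin{equation}\label{eq:const}
\eta d_\star\ge\eta\kappa\ge1,\qquad
2HB_\phi\le\frac R\eta\le\kappa R,\qquad
\norm{\cH_P}\le\frac{R^2}{\eta H^2}\le\kappa R^2.
\end{equation}
Also, $\lambda_k$ is nondecreasing and $32/(1-e^{-1})^2>72$, so~\eqref{eq:warm} implies
\begin{equation}\label{eq:lambda}
\lambda_k>R^2\beta^2\qquad\text{for }n_\delta\le k\le n.
\end{equation}

\subsection{The confidence bound}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\xi_{i,j}=\Pi_{P_i}(\phi(\tau_{i,j})-\nabla V_{P_i}^\star(\tE))$ and $S_k=\frac1m\sum_{i\le k}\sum_{j\le m}\xi_{i,j}$. By Lemma~\ref{lem:ls}, $\nabla L_k(\theta)=\sum_{i\le k}\Pi_{P_i}(\nabla V_{P_i}^\star(\theta)-\hat\phi_i)$. Hence
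\[
\nabla L_k(\tE)=-S_k,\qquad\nabla^2L_k(\theta)=\sum_{i\le k}\cH_{P_i}(\theta)\succeq0.
\]
On the fixed ball $\cB=\{u\in U:\norm{u}\le1/R\}$, define
\[
F_k(u)=\frac{m}{6\kappa}\Big(\ip{u}{S_k}-\frac16\norm{u}^2_{\cH_k}\Big).
\]

\emph{Step 1 (union bound).}
Given $P_i$ and everything preceding $\tau_{i,j}$, the vector $\xi_{i,j}$ has mean zero, covariance $\Sigma_{P_i}\preceq\kappa\cH_{P_i}$ and norm at most $2HB_\phi\le\kappa R$. For fixed $u\in\cB$, the variable $x=\ip{u}{\xi_{i,j}}/(6\kappa)$ thus satisfies $|x|\le1$, so $e^x\le1+x+x^2$. The conditional mean of $e^x$ is then at most $\exp(\norm{u}^2_{\cH_{P_i}}/(36\kappa))$. By the tower property, $\E e^{F_k(u)}\le1$.

By~\eqref{eq:const}, $\norm{\nabla F_k}\le\frac{m}{6\kappa}(k\kappa R+\frac13k\kappa R)\le nmR$ on $\cB$. A Euclidean ball of radius $\rho$ in dimension $r$ contains an $\varepsilon$-net of at most $(1+2\rho/\varepsilon)^r$ points~\cite[Corollary~4.2.13]{vershynin}. So $\cB$ contains a $1/(nmR)$-net of at most $(3nm)^{d_U}$ points, and rounding to this net changes $F_k$ by at most $1$. Apply Markov's inequality to $e^{F_k(u)}$ for each net point $u$ and each $k\le n$. With probability at least $1-\delta$,
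\begin{equation}\label{eq:event}
F_k(u)\le1+\log\frac{n(3nm)^{d_U}}{\delta}\le2d_U\log\frac{3nm}{\delta}
\qquad\text{for all }u\in\cB\text{ and }k\le n.
\end{equation}

\emph{Step 2 (convexity).}
Assume~\eqref{eq:event} and fix $n_\delta\le k\le n$. Let $w=\Pi_U(\theta_k-\tE)$, and let $u=tw$ with the largest $t\in(0,1]$ for which $u\in\cB$. Since $L_k$ depends only on $\Pi_U\theta$ and $\Theta$ is convex, the convex function $s\mapsto L_k(\tE+sw)$ attains its minimum over $[0,1]$ at $s=1$. Its derivative at $t$ is therefore nonpositive. By~\eqref{eq:stab}, $\nabla^2L_k\succeq\frac13\cH_k$ on $\tE+\cB$, so
\[
0\ge\ip{u}{\nabla L_k(\tE+u)}\ge-\ip{u}{S_k}+\tfrac13\norm{u}^2_{\cH_k}.
\]
Thus $F_k(u)\ge\frac{m}{36\kappa}\norm{u}^2_{\cH_k}$, and~\eqref{eq:event} gives $\norm{u}^2_{\cH_k}\le\beta^2$. By~\eqref{eq:lambda}, $\norm{u}<1/R$, which forces $t=1$ and $u=w$. Both claims follow, since $\cH_k$ vanishes on $U^\perp$.
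\end{proof}

\section{Proofs of Section~\ref{sec:sel}}\label{app:sel}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Restrict all matrices to $U$ and shift the round indices so that $n_0=1$. Put $K=(1+G_1)d_U/\alpha^2$. Since $G_k\le G_{k-1}$, it suffices to show that $tG_t\le4K$ for $1\le t<n$.

Choose $t$ in this range to maximize $tG_t$, and let $j=\lceil t/2\rceil$. Then $G_j\le tG_t/j\le2G_t$. For $j\le i\le t$, set
\[
D_i=\cH_i^{-1}-\cH_{i+1}^{-1}\succeq0,\qquad Y_i=\cH_i^{-1/2}\cH_{P_{i+1}}\cH_i^{-1/2},
\]
so that $\cH_i^{1/2}D_i\cH_i^{1/2}=Y_i(I+Y_i)^{-1}$. The largest eigenvalue of $Y_i$ is $g_i(P_{i+1})\in[\alpha G_t,G_1]$, and $\cH_{P_{i+1}}\preceq G_j\cH_j$. Hence
\[
\frac{\alpha^2G_t^2}{1+G_1}\le\tr\big(Y_i^2(I+Y_i)^{-1}\big)=\tr(\cH_{P_{i+1}}D_i)\le2G_t\tr(\cH_jD_i).
\]
There are at least $t/2$ such indices $i$, and $\sum_{i=j}^t\tr(\cH_jD_i)=\tr(I-\cH_j\cH_{t+1}^{-1})\le d_U$. Summing gives $\frac t2G_t^2\le2KG_t$, so $tG_t\le4K$.
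\end{proof}

\section{Proofs of Section~\ref{sec:transfer}}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf}.

\emph{Step 1 (information gain).}
For $n_\delta\le k\le n$ and $P\in\cP$, we have $U_P\subseteq U$, so~\eqref{eq:stab} gives $e^{-1}\cH_P\preceq\cH_P(\theta_k)\preceq e\,\cH_P$. Replacing $\tE$ by $\theta_k$ thus changes the numerator and the denominator in~\eqref{eq:gain} by a factor of at most $e$ each. So $\hat g_k(P)$ is within a factor $e^2$ of $g_k(P)$, and~\eqref{eq:rule} ensures $g_k(P_{k+1})\ge e^{-4}G_k$ for $n_\delta\le k<n$. By~\eqref{eq:const} and~\eqref{eq:lambda},
\[
G_{n_\delta}\le\frac{\max_{P\in\cP}\norm{\cH_P}}{\lambda_{n_\delta}}\le\frac{1}{\eta H^2\beta^2}\le\frac{m}{\eta d_\star H^2}.
\]
Lemma~\ref{lem:greedy} with $n_0=n_\delta$ and $\alpha=e^{-4}$ now gives~\eqref{eq:main1}.

\emph{Step 2 (suboptimality).}
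Let $P$ be any dynamics, $\Delta=\theta_n-\tE$ and $f(t)=V_P^\star(\tE+t\Delta)$. The value of the fixed policy $\pi_P(\theta_n)$ is affine in the reward parameter, with gradient $\E_{\theta_n}\phi(\tau)=\nabla V_P^\star(\theta_n)$. Its value at $\tE$ is therefore $f(1)-f'(1)$. Integrating by parts and using~\eqref{eq:stab},
\begin{equation}\label{eq:taylor}
\subopt(\theta_n,P)=f(0)-f(1)+f'(1)=\int_0^1tf''(t)\,dt\le\psi(R\norm{\Pi_P\Delta})\,\norm{\Delta}^2_{\cH_P}.
\end{equation}
For $P\in\cP$, the right side is at most $\psi(1)\,G_n\norm{\Delta}^2_{\cH_n}\le G_n\beta^2$. If $m\le\eta d_\star H^2$ and $n\ge2n_\delta$, then~\eqref{eq:main1} gives $G_n\le16e^8d_U/n$, which proves~\eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
Write $\Delta=u+v$ with $u\in U$ and $v\in U^\perp$. Then $R\norm{u}\le1$, $\norm{u}^2_{\cH_n}\le\beta^2$ and $\norm{v}\le2B_\theta$. Since $\cH_{P'}\preceq G_n\cH_n$ for $P'\in\cP$, the definitions of $s_P$, $\gamma(P)$ and $g_\perp(P)$ give
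\[
R\norm{\Pi_P\Delta}\le1+2RB_\theta s_P,\qquad
\norm{u}^2_{\cH_P}\le\gamma(P)G_n\beta^2,\qquad
\norm{v}^2_{\cH_P}\le4g_\perp(P)B_\theta^2.
\]
Insert these in~\eqref{eq:taylor}, using $\norm{\Delta}^2_{\cH_P}\le2\norm{u}^2_{\cH_P}+2\norm{v}^2_{\cH_P}$ and $\psi(1+x)\le e\psi(x)$.
\end{proof}

\end{document}
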